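# When does collaboration reduce forgetting? A golden-ratio threshold for decentralized continual learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study networks of agents that learn a sequence of linear regression tasks, store a random fraction of their samples, and replay the samples of age $j$ with weight $\lambda^j$. Collaboration is known to improve the bound on the distance between such a network and its unlimited-memory solution. We ask whether it also makes the network forget less, and find that the answer changes at an explicit value of $\lambda$. For tasks that follow a random walk, this value is $(\sqrt5-1)/2$. At or below it, collaboration reduces the long-run average forgetting for every regressor distribution, dimension, network size, and task length, provided that the storage probability is at most $1/10$. Above it, collaboration increases forgetting for every regressor distribution once the buffers are large enough. For tasks with correlation $\rho$, the condition becomes $\rho(\lambda+\lambda^2)\le1$, and the largest factor by which collaboration can multiply forgetting is asymptotic to $\ln\frac1{1-\rho}$ as $\rho\to1$. The reversal also affects the mean-square deviation (MSD) averaged across tasks.

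**Index Terms**—Decentralized learning, continual learning, replay, forgetting curve, stability–plasticity trade-off.

## I. Introduction

Devices that learn from streaming data can store only a small part of what they observe. When the task changes, they rely on this small part to preserve what they learned earlier. Networking the devices is an appealing remedy, since each agent can then benefit from the samples stored by the others without receiving them.

Zgheib, Antonini, and Nassif [1] recently developed this idea into a *diffusion strategy* [2]. Each of $K$ agents observes $D$ samples per task and stores each with probability $p$. It adds the empirical risks of its buffers to its current risk, with weight $\lambda^j$ at age $j$. They bound the mean-square distance between the resulting minimizer and the unlimited-memory minimizer by $O(1/(KDp))$, against $O(1/(Dp))$ for an isolated agent. From these bounds and from simulations, they conclude that collaboration reduces both forgetting and the average MSD across tasks.

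The bounds, however, do not determine the sign of the effect. Both metrics are measured against past tasks, which lie at a nonzero distance from the unlimited-memory solution. The bias of the buffer-based solution therefore enters linearly, at the same order as its variance. If a small buffer displaces the estimate toward old tasks, collaboration removes a useful error. This leads to our question: *for which values of $\lambda$ does collaboration reduce forgetting, whatever the data?*

In the theory of *replay*, the closest work is that of Mahdaviyeh et al. [3]. They construct overparameterized regression tasks for which forgetting is not monotone in the number of replayed samples, because of the geometry of the task subspaces. Other works analyze replay in overparameterized Gaussian models [4] or give recovery bounds for dependent tasks [5]. Ordinary learning curves can also be non-monotone for suitably chosen distributions [6]. In our setting all tasks share one full-rank regressor distribution, and we obtain a necessary and sufficient condition that does not depend on it. We are not aware of an earlier condition of this kind. The underlying bias is the *inversion bias* of sample covariance matrices, familiar in distributed least squares [7], [8].

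We formulate the comparison in Sec. II. In Sec. III, we introduce the network's *forgetting curve* and determine when pooling the buffers moves it toward older tasks. The main difficulty is to cover buffers of every size, for which perturbation arguments are unavailable. In Sec. IV, we deduce thresholds for the continual learning metrics and find the worst-case price of collaboration. Sec. V gives numerical values.

**Notation.** The indices $k$, $t$, and $j$ denote agents, tasks, and ages. The current task has age $0$. We write $I$ for the $M\times M$ identity, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. We use the convention $0^0=1$.

## II. Problem formulation

**(Problem setup).** During task $t$, agent $k$ observes

$$d_{k,t}(i)=u_{k,t,i}^\top w_t^o+z_{k,t}(i),\qquad i=1,\dots,D,\tag{1}$$

and stores sample $i$ if $\alpha_{k,t}(i)=1$.

**Assumption 1** (Conditions on the data). *Across agents, tasks, and iterations, the regressors are i.i.d. copies of a vector $u\in\mathbb R^M$ with $\mathbb E\|u\|^4<\infty$ and positive-definite $R=\mathbb E uu^\top$. The noises are i.i.d. with mean zero and variance $\sigma_z^2$. The storage variables are i.i.d. Bernoulli with parameter $p\in(0,1)$. These three families and the task sequence are mutually independent.*

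The agents are thus statistically identical, which places us among the networks singled out in [1, Sec. IV] for a fair comparison.

**(Multi-objective cost).** For $\lambda\in(0,1)$, the cost of agent $k$ in [1] is, up to scaling and an additive constant,

$$(w-w_t^o)^\top R(w-w_t^o)+\sum_{v=1}^{t-1}\frac{\lambda^{t-v}}{pD}\sum_{i=1}^D\alpha_{k,v}(i)\big(d_{k,v}(i)-u_{k,v,i}^\top w\big)^2.\tag{2}$$

An isolated agent minimizes (2), and a collaborating network minimizes its sum over $k$. As in [1, Sec. IV], we compare these minimizers, which describe the steady state for vanishing step-sizes.

One formula covers both cases. Set $n=D$ without collaboration and $n=KD$ with it. Relabel the $n$ samples of age $j\ge1$ by $(j,i)$, and let

$$H_0=R,\qquad H_j=\frac1{np}\sum_{i=1}^n\alpha_{j,i}u_{j,i}u_{j,i}^\top,\qquad \xi_j=\frac1{np}\sum_{i=1}^n\alpha_{j,i}u_{j,i}z_{j,i}.\tag{3}$$

The minimizer is

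$$\boldsymbol w_t=S_t^{-1}\Big(\sum_{j=0}^{t-1}\lambda^jH_jw_{t-j}^o+\sum_{j=1}^{t-1}\lambda^j\xi_j\Big),\qquad S_t=\sum_{j=0}^{t-1}\lambda^jH_j.\tag{4}$$

**(Performance metrics).** The forgetting at lag $a\ge1$ is

$$\mathrm F_{a,t}=\mathbb E\|w_{t-a}^o-\boldsymbol w_t\|^2-\mathbb E\|w_{t-a}^o-\boldsymbol w_{t-a}\|^2.\tag{5}$$

The average forgetting and average MSD of [1], [9] are

$$\mathrm F_{\mathrm{av},t}=\frac1{t-1}\sum_{a=1}^{t-1}\mathrm F_{a,t},\qquad \mathrm{MSD}_{\mathrm{av},t}=\frac1t\sum_{a=0}^{t-1}\mathbb E\|w_{t-a}^o-\boldsymbol w_t\|^2.\tag{6}$$

We say that collaboration *helps* in a metric if its value at $n=KD$ is strictly smaller than at $n=D$ for all sufficiently large $t$. It *hurts* if the value is strictly larger for all sufficiently large $t$.

**Assumption 2** (Conditions on the tasks). *The $M$ coordinate sequences of $\{w_t^o-w_1^o\}$ are i.i.d. zero-mean processes, and $\mathbb E\|w_{t+a}^o-w_t^o\|^2=\gamma(a)$. For some $\sigma^2>0$, one of the following holds:*

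- *Markov tasks: $\gamma(a)=\sigma^2\sum_{i=0}^{a-1}\rho^i$, with $\rho\in[0,1]$.*
- *Steady drift: $\gamma(a)=\sigma^2a^2$.*

The case $\rho=0$ describes independent perturbations of a reference model, as in the regression simulations of [1]. The cases $0<\rho<1$ and $\rho=1$ describe stationary first-order autoregressions and random walks. Steady drift is motion at a constant random velocity.

## III. The network forgetting curve

### A. Definition and basic properties

Let $S=\sum_{j\ge0}\lambda^jH_j$. We define the *forgetting curve* and its *mean age* by

$$\pi_j(n)=\frac{\lambda^j}M\,\mathbb E\operatorname{tr}(S^{-1}H_j),\qquad m(n)=\sum_{j\ge0}j\,\pi_j(n).\tag{7}$$

The numbers $\pi_j$ are nonnegative and sum to one. By (4), they measure the influence that each past task actually has on the estimate. With unlimited memory they would equal $(1-\lambda)\lambda^j$.

**Lemma 1** (Metrics in terms of the curve). *Under Assumptions 1 and 2, the limit $P(n)=\lim_{t\to\infty}\mathbb E\|w_t^o-\boldsymbol w_t\|^2$ exists and is finite. As $t\to\infty$, Markov tasks with $\rho<1$ satisfy*

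$$\mathrm F_{\mathrm{av},t}=\frac{\sigma^2}{1-\rho}\sum_{j\ge0}\rho^j\pi_j+o(1).\tag{8}$$

*For $\rho=1$,*

$$\mathrm F_{\mathrm{av},t}=\sigma^2\big(\tfrac t2-2m\big)+o(1),\tag{9}$$

$$\mathrm F_{a,t}=\sigma^2\Big(a-2\sum_{j\ge0}\min\{j,a\}\,\pi_j\Big)+o(1),\tag{10}$$

$$\mathrm{MSD}_{\mathrm{av},t}=P+\sigma^2\big(\tfrac{t-1}2-2m\big)+o(1).\tag{11}$$

*For steady drift,*

$$\mathrm{MSD}_{\mathrm{av},t}=\sigma^2\big(\tfrac{(t-1)(2t-1)}6-t\,m\big)+o(t).\tag{12}$$

*Proof.* See Appendix A. ∎

Without replay the mean age is zero. Hence, for a random walk, $2\sigma^2m$ is the entire reduction in average forgetting that replay achieves.

To describe the curve, define for $x\ge0$

$$f_0(x)=x,\qquad f_j(x)=\frac{\lambda^jx}{1+\lambda^jx}\quad(j\ge1).\tag{13}$$

**Lemma 2** (Shape of the curve). *Under Assumption 1, $\pi_0(n)$ is nonincreasing in $n$, and*

$$\pi_j\le\lambda^j\pi_0,\qquad \lambda\pi_j\le\pi_{j+1}\le\pi_j\qquad(j\ge1).\tag{14}$$

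*Suppose in addition that $u$ is uniform on $\{\pm1\}^M$, that $M\to\infty$, and that $np/M\to c\in(0,\infty)$. Then*

$$\sum_{j\ge0}|\pi_j-cf_j(x_c)|\to0,\qquad\text{where } x_c \text{ solves } c\sum_{j\ge0}f_j(x_c)=1.\tag{15}$$

*Proof.* See Appendix B. ∎

The equation for $x_c$ is the usual Marchenko–Pastur fixed point for a weighted sample covariance [10], [11]. Here it shows that the curve has a Fermi–Dirac profile: the influence of a buffer saturates once its samples are fitted exactly.

### B. Effect of pooling the buffers

Call $\varphi=(\varphi_j)_{j\ge0}$ an *age score* if it is nondecreasing, nonconstant, and of at most polynomial growth. Define

$$G(n)=\sum_{j\ge0}\varphi_j\pi_j(n),\qquad \bar\varphi=(1-\lambda)\sum_{j\ge0}\varphi_j\lambda^j,\qquad B=\sum_{j\ge1}(\varphi_j-\bar\varphi)\lambda^{2j},\tag{16}$$

and let $\widetilde B=\sum_{j\ge1}|\varphi_j-\bar\varphi|\lambda^{3j}$. A larger $G$ means a longer memory. The numbers $\bar\varphi$, $B$, and $\widetilde B$ do not involve the data.

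**Theorem 1** (Effect of pooling). *Under Assumption 1, the following hold for every age score.*

*(a) If $B\ge0$ and $p\le1/10$, then*

$$G(n)<G(n')<\bar\varphi\qquad\text{for all } n\ge1 \text{ and } n'\ge(1+10p)n.$$

*(b) If $B<0$, $p\le1/10$, and $u^\top R^{-1}u\le L$ almost surely, then*

$$G(n)>G(n')>\bar\varphi\qquad\text{whenever } np\ge10L\widetilde B/|B| \text{ and } n'\ge2n.$$

*(c) For every $p\in(0,1)$,*

$$\lim_{n\to\infty}n\big(\bar\varphi-G(n)\big)=\kappa(1-\lambda)^2B,\qquad \kappa=\frac{\mathbb E(u^\top R^{-1}u)^2}{Mp}-1>0.\tag{17}$$

*Proof.* See Appendix C. ∎

The criterion has a simple interpretation. To first order, saturation takes influence away from age $j\ge1$ in proportion to $\lambda^{2j}$. Normalization returns it to all ages $j\ge0$ in proportion to $\lambda^j$. The influence removed has mean age $1/(1-\lambda^2)$, and the influence returned has mean age $\lambda/(1-\lambda)$. These agree when $\lambda+\lambda^2=1$.

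Part (a) shows that the favorable sign persists for all buffer sizes, even when most buffers are empty. The constant $1/10$ is not optimized. Some restriction is necessary, since (a) fails for $p>1/2$ (see the end of Appendix C).

## IV. Impact of collaboration on forgetting and average MSD

**Theorem 2** (Thresholds for collaboration). *Let Assumptions 1 and 2 hold, and fix a row of the following table.*

| Tasks | Metric | Condition |
|---|---|---|
| Markov, $0\le\rho\le1$ | $\mathrm F_{\mathrm{av},t}$ | $\rho(\lambda+\lambda^2)\le1$ |
| Random walk ($\rho=1$) | $\mathrm F_{a,t}$, $a$ fixed | $\lambda+\lambda^2\le1+\lambda^a$ |
| Steady drift | $\mathrm{MSD}_{\mathrm{av},t}$ | $\lambda+\lambda^2\le1$ |

*For every dimension, regressor distribution, and noise variance:*

*(i) If the condition holds, collaboration helps for all $K\ge2$, $D\ge1$, and $p\le1/10$.*

*(ii) If the condition fails, then for every $p\in(0,1)$ there is a $D_0$ such that collaboration hurts for all $K\ge2$ and $D\ge D_0$.*

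*Proof.* Associate with the three rows the scores $\varphi_j=\sum_{i=0}^{j-1}\rho^i$, $\varphi_j=\min\{j,a\}$, and $\varphi_j=j$. By Lemma 1, collaboration helps if $G(KD)>G(D)$ and hurts if $G(KD)<G(D)$. Summation by parts gives

$$B=\frac{\lambda^2}{1-\lambda^2}\sum_{i\ge1}(\varphi_i-\varphi_{i-1})(\lambda^{2i-2}-\lambda^i).\tag{18}$$

For the first two scores, the sum in (18) equals

$$\frac{(1-\lambda)\big(1-\rho(\lambda+\lambda^2)\big)}{(1-\rho\lambda)(1-\rho\lambda^2)}\qquad\text{and}\qquad\frac{(1-\lambda^a)(1+\lambda^a-\lambda-\lambda^2)}{1-\lambda^2}.$$

The third score is the first with $\rho=1$. Each condition is therefore equivalent to $B\ge0$, and (i) follows from Theorem 1(a).

If $B<0$, then $n(G(n)-\bar\varphi)$ tends to some $C>0$ by (17). Choose $D_0$ so that it lies in $(2C/3,4C/3)$ for all $n\ge D_0$. Then $G(KD)<G(D)$ for all $K\ge2$ and $D\ge D_0$. ∎

The first row always holds when $\rho\le1/2$, which agrees with the gains observed in [1] for independently perturbed tasks. For a random walk it reads $\lambda\le(\sqrt5-1)/2$.

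The second row always holds for $a\le3$. It fails for every $a\ge4$ once $\lambda^2+\lambda^3>1$. Thus, at $\lambda=0.9$ and with large buffers, collaboration reduces the forgetting of the last three tasks and increases it at each fixed longer lag.

We next determine how large the harm can be. For Markov tasks with $\rho<1$, write $\mathrm F(n)=\lim_{t\to\infty}\mathrm F_{\mathrm{av},t}$.

**Theorem 3** (Price of collaboration). *Under Assumptions 1 and 2, for all $K$, $D$, and $p$,*

$$\mathrm F(KD)\le\Big(2+\ln\frac1{1-\rho\lambda}\Big)\mathrm F(D).\tag{19}$$

*For fixed $p$, let $\Pi(\rho)$ be the supremum of $\mathrm F(KD)/\mathrm F(D)$ over $\lambda$, $M$, $K$, $D$, and the regressor distribution. Then*

$$\lim_{\rho\to1}\frac{\Pi(\rho)}{\ln\frac1{1-\rho}}=1.\tag{20}$$

*Proof.* See Appendix D. ∎

Forgetting is a difference of two errors, so it can grow because a task was learned better initially. The third row of Theorem 2 shows that the error itself can grow as well. This also happens for a random walk.

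**Theorem 4** (Average MSD for a random walk). *Let Assumptions 1 and 2 hold with $\rho=1$ and $R=\sigma_u^2I$. As $D\to\infty$, uniformly in $K\ge2$,*

$$\lim_{t\to\infty}\Big[\mathrm{MSD}_{\mathrm{av},t}\big|_{n=KD}-\mathrm{MSD}_{\mathrm{av},t}\big|_{n=D}\Big]=-\frac{K-1}{KD}\,\frac{\lambda^2(1-\lambda)}{1+\lambda}\Big[\kappa\sigma^2\psi(\lambda)+\frac{M\sigma_z^2}{p\sigma_u^2}\Big]+o\Big(\frac1D\Big),\tag{21}$$

*where*

$$\psi(\lambda)=\frac{3-3\lambda-2\lambda^2-\lambda^3+\lambda^4}{(1+\lambda)(1-\lambda^3)}.\tag{22}$$

*Proof.* See Appendix E. ∎

The numerator of $\psi$ decreases on $(0,1)$ and vanishes at $\lambda\approx0.669$. Beyond this value, collaboration increases the average MSD for large buffers and sufficiently small noise.

**(Overwriting instead of down-weighting).** A different memory avoids the reversal in Theorem 1. Following biased reservoir sampling [12], give each agent $\ell$ slots. After each task, overwrite every slot independently with probability $1-\lambda$, using distinct samples from that task. Give every stored loss the same weight $\lambda/((1-\lambda)\ell)$.

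In stationarity, a slot has age $j\ge1$ with probability $(1-\lambda)\lambda^{j-1}$, so age $j$ still has expected weight $\lambda^j$. The matrix $S$ is now independent of the ages. Consequently,

$$\pi_j=(1-\pi_0)(1-\lambda)\lambda^{j-1}\qquad(j\ge1).$$

The argument for (25) below shows that $\pi_0$ is nonincreasing in $K$. Hence $G$ is nondecreasing in $K$ for every age score and every $\lambda$.

## V. Numerical illustration

The values in this section are evaluations of the preceding formulas, not Monte-Carlo estimates. For a random walk, the thresholds in the second row of Theorem 2 are as follows.

| Lag $a$ | 1, 2, 3 | 4 | 5 | 6 | $a\to\infty$ |
|---|---|---|---|---|---|
| Threshold on $\lambda$ | none | 0.755 | 0.682 | 0.652 | 0.618 |

**(Onset of the reversal).** For $\lambda=0.9$ and $\varphi_j=j$, we have $B\approx-15.9$ and $\widetilde B\approx15.4$. Uniform $\pm1$ regressors have $L=M$. By Theorem 1(b), with $p\le1/10$, collaboration increases the average forgetting of a random walk whenever $Dp\ge10M$.

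**(Small buffers).** In the limit (15), with $\lambda=0.9$ and $Dp/M=0.031$, an isolated agent has mean age about $11.7$. Twenty collaborating agents have mean age about $9.3$, and unlimited memory gives $9$.

**(Parameters of [1]).** Take $M=5$, $\lambda=0.9$, $p=0.01$, $\sigma_u^2=1$, $\sigma_z^2=0.25$, and task perturbations with covariance $0.1I$. All of these lie within the ranges simulated in [1]. Let the regressors be Gaussian and let the perturbations accumulate as a random walk. Then $\kappa=699$, $\sigma^2=0.5$, and $\psi\approx-2.705$. The bracket in (21) is about $-820$, so collaboration increases the average MSD for large $D$.

## VI. Conclusion

Finite buffers change how a continual learner distributes its memory over past tasks, and collaboration undoes part of that change. For geometrically weighted replay, we found the exact condition under which this always reduces forgetting, and the asymptotically sharp price when it does not. The results concern quadratic costs, identical agents, and the small step-size steady state. Heterogeneous agents, finite step-sizes, and the range $1/10<p\le1/2$ in Theorem 1(a) remain open.

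## Appendix A: Proof of Lemma 1

Let $W_{t,j}=\lambda^jS_t^{-1}H_j$, $\pi_{t,j}=\frac1M\mathbb E\operatorname{tr}W_{t,j}$, and $\delta_j=w_{t-j}^o-w_t^o$. Since $\sum_{j<t}W_{t,j}=I$,

$$\boldsymbol w_t-w_t^o=\sum_{j<t}W_{t,j}\delta_j+\eta_t,\qquad \eta_t=S_t^{-1}\sum_{j=1}^{t-1}\lambda^j\xi_j.\tag{23}$$

The $\delta_j$ have mean zero and are independent of the $W_{t,j}$ and of $\eta_t$. Assumption 2 and polarization give

$$\mathbb E\,\delta_j\delta_l^\top=c_{jl}I,\qquad c_{jl}=\frac{\gamma(j)+\gamma(l)-\gamma(|j-l|)}{2M}.$$

Therefore

$$P_t:=\mathbb E\|\boldsymbol w_t-w_t^o\|^2=\sum_{j,l<t}c_{jl}\,\mathbb E\operatorname{tr}(W_{t,j}^\top W_{t,l})+\mathbb E\|\eta_t\|^2.$$

Expanding $\|(\boldsymbol w_t-w_t^o)-\delta_a\|^2$ gives

$$\mathbb E\|w_{t-a}^o-\boldsymbol w_t\|^2=P_t+\sum_{j<t}\pi_{t,j}\big[\gamma(|a-j|)-\gamma(j)\big].\tag{24}$$

These expectations can be computed for all $t$ from one i.i.d. sequence $(H_j,\xi_j)_{j\ge1}$. Then $S_t\to S$ almost surely. Since $S_t\succeq R$,

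$$0\le\pi_{t,j}\le\lambda^j,\qquad \|W_{t,j}\|_F\le\lambda^j\|R^{-1}\|\,\|H_j\|_F,\qquad \|\eta_t\|\le\|R^{-1}\|\sum_{j\ge1}\lambda^j\|\xi_j\|.$$

The last two bounds are square-integrable, and $\gamma$ grows at most polynomially. Dominated convergence shows that $P_t$ has a finite limit $P$, and that $\sum_j(1+j)|\pi_{t,j}-\pi_j|\to0$, where $\pi_{t,j}=0$ for $j\ge t$. In particular, $P_t-P_{t-a}$ tends to zero both for fixed $a$ and on average over $a$.

For $\rho<1$, for $\rho=1$, and for steady drift, the bracket in (24) equals, respectively,

$$\frac{\sigma^2(\rho^j-\rho^{|a-j|})}{1-\rho},\qquad \sigma^2\big(a-2\min\{a,j\}\big),\qquad \sigma^2(a^2-2aj).$$

The average of $\rho^{|a-j|}$ over $a$ is $O(1/t)$, uniformly in $j$. The average of $\min\{a,j\}$ is at most $j$ and tends to $j$. Substitution into (5) and (6) yields (8)–(12).

## Appendix B: Proof of Lemma 2

**(Conventions).** The curve is invariant under $u\mapsto R^{-1/2}u$, so we take $R=I$ in Appendices B–D. Let $y,y_1,y_2,\dots$ be copies of $u$, independent of each other and of the data. Set

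$$N=np,\qquad \Sigma=NS=NI+\sum_{j\ge1}\sum_{i=1}^n\lambda^j\alpha_{j,i}u_{j,i}u_{j,i}^\top,$$

$$q_n=y^\top S^{-1}y,\qquad x=y^\top\Sigma^{-1}y=q_n/N.$$

**(Pooling inequality).** Let $n'\ge n$. The matrix $S$ built from $n'$ samples per age is the average of the matrices built from the $n$-element subsets of $\{1,\dots,n'\}$. The map $S\mapsto y^\top S^{-1}y$ is convex. By Jensen's inequality, every convex nondecreasing $\chi$ on $[0,\infty)$ satisfies

$$\mathbb E\chi(q_{n'})\le\mathbb E\chi(q_n).\tag{25}$$

Since $M\pi_0(n)=\mathbb Eq_n$, the first claim follows.

**(Proof of (14)).** Obtain $S'$ from $S$ by replacing $H_j$ with an independent copy. Exchangeability gives

$$M(\pi_j-\lambda^j\pi_0)=\mathbb E\operatorname{tr}S^{-1}(S-S')=M-\tfrac12\mathbb E\operatorname{tr}\big(S^{-1}S'+S'^{-1}S\big)\le0.$$

Next, let $A=S-\lambda^jH_j-\lambda^{j+1}H_{j+1}$ and define

$$\Phi(c_1,c_2)=\tfrac1M\mathbb E\ln\det(A+c_1H_j+c_2H_{j+1}).$$

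This function is symmetric and concave. At $(c_1,c_2)=(\lambda^j,\lambda^{j+1})$, we have $\pi_j=c_1\partial_1\Phi$ and $\pi_{j+1}=c_2\partial_2\Phi$. Symmetry and concavity imply $(c_1-c_2)(\partial_1\Phi-\partial_2\Phi)\le0$, which is $\lambda\pi_j\le\pi_{j+1}$.

By the Cauchy–Binet formula, the determinant is a polynomial in $c_1,c_2$ with nonnegative coefficients. Hence $\Phi$ is convex in $(\ln c_1,\ln c_2)$. Symmetry and convexity in these variables give $\pi_j\ge\pi_{j+1}$.

**(Proof of (15)).** For $j\ge1$, let $\Sigma_j$ be $\Sigma$ without the term $(j,1)$. Exchangeability and the Sherman–Morrison formula give, for any regressor distribution,

$$M\pi_j=N\,\mathbb E\big[\lambda^jy^\top(\Sigma_j+\lambda^jyy^\top)^{-1}y\big]=N\,\mathbb Ef_j(y^\top\Sigma_j^{-1}y),\qquad M\pi_0=N\,\mathbb Ex.\tag{26}$$

Now let $u$ be uniform on $\{\pm1\}^M$. Deleting the term $(j,i)$ increases $\operatorname{tr}\Sigma^{-1}$ by at most $\alpha_{j,i}\lambda^jM/N^2$. Since $\Sigma_j^{-1}\succeq\Sigma^{-1}$, it follows that

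$$\mathbb E|y^\top\Sigma_j^{-1}y-x|\le M/N^2.$$

By the Efron–Stein inequality, it also follows that

$$\operatorname{Var}(\operatorname{tr}\Sigma^{-1})\le\frac{M^2}{N^3}\sum_{j\ge1}\lambda^{2j}.$$

Moreover, $\operatorname{Var}(x\mid\Sigma)\le2\operatorname{tr}\Sigma^{-2}\le2M/N^2$. All three bounds tend to zero. Since $f_j$ is $\lambda^j$-Lipschitz, (26) yields

$$\sum_{j\ge0}\Big|\pi_j-\frac NMf_j(\mathbb Ex)\Big|\to0.$$

The function $\sum_jf_j$ is a continuous increasing bijection of $[0,\infty)$. As $\sum_j\pi_j=1$, we obtain $\mathbb Ex\to x_c$, and (15) follows.

## Appendix C: Proof of Theorem 1

The matrix $\Sigma_j$ in (26) depends on $j$, which prevents a direct comparison between ages. We first remove this dependence. The device is to expand a Bernoulli law as a signed compound Poisson law, as in De Pril's work on aggregate insurance claims [13]. It gives an analogue of the Mecke formula for Poisson processes [14]. In Steps 1–5 we assume $p\le1/10$ and set $\theta=p/(1-p)\le1/9$.

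**Step 1 (An exact series).** Let $Y_r=\sum_{l=1}^ry_ly_l^\top$ and $X_r=\Sigma^{-1/2}Y_r\Sigma^{-1/2}$. We claim that, for all $j\ge0$,

$$M\pi_j=n\sum_{r\ge1}\frac{(-1)^{r-1}\theta^r}r\,\mathbb E\operatorname{tr}f_j(X_r).\tag{27}$$

For $j=0$, this follows from $\mathbb E\operatorname{tr}X_r=r\,\mathbb Ex$ and $\sum_{r\ge1}(-1)^{r-1}\theta^r=p$.

For $j\ge1$, put

$$\beta_r=\mathbb E\big[\lambda^jy_1^\top(\Sigma_j+\lambda^jY_r)^{-1}y_1\big]\in[0,1].$$

By the exchangeability of $y_1,\dots,y_r$, and by conditioning on $\alpha_{j,1}$,

$$\frac1r\mathbb E\operatorname{tr}f_j(X_r)=\mathbb E\big[\lambda^jy_1^\top(\Sigma+\lambda^jY_r)^{-1}y_1\big]=(1-p)(\beta_r+\theta\beta_{r+1}).$$

The right side of (27) therefore telescopes to $n(1-p)\theta\beta_1=N\beta_1$. This equals $M\pi_j$ by (26).

**Step 2 (A convex function).** Let $b_j=\varphi_j-\bar\varphi$, so that $\sum_{j\ge0}b_j\lambda^j=0$. Define $h=-\sum_{j\ge0}b_jf_j$ and $g(s)=sh'(s)-h(s)$. Then

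$$h(s)=\sum_{j\ge1}b_j\frac{\lambda^{2j}s^2}{1+\lambda^js},\qquad g(s)=\sum_{j\ge1}b_j\frac{\lambda^{2j}s^2}{(1+\lambda^js)^2}.\tag{28}$$

Since $0\le f_j(s)\le\lambda^js$, we may sum (27) against $-b_j$ and interchange the sums:

$$M\big(\bar\varphi-G(n)\big)=n\sum_{r\ge1}\frac{(-1)^{r-1}\theta^r}r\,\mathbb E\operatorname{tr}h(X_r).\tag{29}$$

Assume $B\ge0$ until the end of Step 4. Let $B_j=\sum_{l\ge j}b_l\lambda^{2l}$ for $j\ge1$. The sequence $b_j$ is nondecreasing. If $b_j\ge0$, then $B_j\ge0$. If $b_j<0$, then $B_j\ge B_1=B\ge0$. Also, $B_j>0$ for large $j$, because $\varphi$ is nonconstant. Summation by parts gives

$$g(s)=B_1\frac{s^2}{(1+\lambda s)^2}+\sum_{j\ge2}B_j\int_{\lambda^j}^{\lambda^{j-1}}\frac{2s^3}{(1+cs)^3}\,dc.\tag{30}$$

Thus, on $(0,\infty)$, the function $g$ is positive and nondecreasing, and $g(s)/s^3$ is nonincreasing. Since $g'(s)=sh''(s)$ and $h(0)=h'(0)=0$, the function $h$ is nonnegative, nondecreasing, and convex. We also record that

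$$\frac d{d\tau}\big[\tau h(s/\tau)\big]=-g(s/\tau).\tag{31}$$

**Step 3 (Control of the series).** Let $x_l=y_l^\top\Sigma^{-1}y_l$ and $s=\sum_{l=1}^rx_l=\operatorname{tr}X_r$. Each $x_l$ has the law of $x$. The nonzero eigenvalues of $X_r$ are those of an $r\times r$ Gram matrix with diagonal $x_1,\dots,x_r$. Convexity of $h$ and $h(0)=0$ therefore give

$$r\,h(s/r)\le\sum_{l=1}^rh(x_l)\le\operatorname{tr}h(X_r)\le h(s).\tag{32}$$

By (31), the two outer terms differ by $\int_1^rg(s/\tau)\,d\tau$.

Fix $\tau\in[1,r]$. If some $x_l\ge s/\tau$, then $g(s/\tau)\le\sum_lg(x_l)$. Otherwise, the monotonicity of $g(s)/s^3$ gives

$$\sum_lg(x_l)\ge g(s/\tau)\sum_l\Big(\frac{\tau x_l}s\Big)^3\ge\frac{\tau^3}{r^2}\,g(s/\tau).$$

In both cases $g(s/\tau)\le(r/\tau)^2\sum_lg(x_l)$. Integrating over $\tau$ and taking expectations,

$$0\le\frac1r\mathbb E\operatorname{tr}h(X_r)-\mathbb Eh(x)\le r(r-1)\,\mathbb Eg(x).$$

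For $p\le1/10$,

$$\sum_{r\text{ even}}r(r-1)\theta^r=\theta^2\big[(1-\theta)^{-3}+(1+\theta)^{-3}\big]\le3p^2,$$

$$\sum_{r\text{ odd}}r(r-1)\theta^r=\theta^2\big[(1-\theta)^{-3}-(1+\theta)^{-3}\big]\le p^2.$$

Indeed, after division by $p^2$ both sums increase with $p$, and at $p=1/10$ they are below $2.66$ and $0.86$. Substitution into (29) yields

$$N\,\mathbb E\big[h(x)-3p\,g(x)\big]\le M\big(\bar\varphi-G(n)\big)\le N\,\mathbb E\big[h(x)+p\,g(x)\big].\tag{33}$$

**Step 4 (Proof of (a)).** We absorb the terms involving $g$ into a change of buffer size. Let $\Psi(q,\nu)=\nu h(q/\nu)\ge0$. This function is convex and nondecreasing in $q$. By (31), it is nonincreasing in $\nu$, and

$$\Psi\big(q_n,(1-p)N\big)-Nh(x)=N\int_{1-p}^1g(x/\tau)\,d\tau\ge pN\,g(x),$$

$$Nh(x)-\Psi\big(q_n,(1+8p)N\big)=N\int_1^{1+8p}g(x/\tau)\,d\tau\ge\frac{1-(1+8p)^{-2}}2\,N\,g(x).$$

The second inequality uses $g(x/\tau)\ge\tau^{-3}g(x)$ for $\tau\ge1$. The last fraction is concave in $p$, vanishes at $0$, and exceeds $0.34$ at $1/10$. It is therefore larger than $3p$. Since $\mathbb Eg(x)>0$, (33) implies

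$$\mathbb E\Psi\big(q_n,(1+8p)np\big)<M\big(\bar\varphi-G(n)\big)\le\mathbb E\Psi\big(q_n,(1-p)np\big).\tag{34}$$

If $n'\ge(1+10p)n$, then $(1-p)n'\ge(1+8p)n$. Applying (34) at $n'$, then (25) and monotonicity in $\nu$, and finally (34) at $n$, we obtain

$$0<M\big(\bar\varphi-G(n')\big)\le\mathbb E\Psi\big(q_{n'},(1-p)n'p\big)\le\mathbb E\Psi\big(q_n,(1+8p)np\big)<M\big(\bar\varphi-G(n)\big).$$

**Step 5 (Proof of (b)).** Identities (28) and (29) hold for either sign of $B$. From (28), $|h(s)-Bs^2|\le\widetilde Bs^3$ for all $s\ge0$. Furthermore, $x_l\le L/N$ and

$$\sum_lx_l^2\le\operatorname{tr}X_r^2\le r\sum_lx_l^2,\qquad \operatorname{tr}X_r^3\le r^2\sum_lx_l^3.$$

As $\widetilde BL/N\le|B|/10$, it follows that

$$\Big|\frac1r\mathbb E\operatorname{tr}h(X_r)-B\,\mathbb Ex^2\Big|\le\Big(r-1+\frac{r^2}{10}\Big)|B|\,\mathbb Ex^2.$$

For $p\le1/10$,

$$\frac1p\sum_{r\ge1}\Big(r-1+\frac{r^2}{10}\Big)\theta^r=\frac p{(1-2p)^2}+\frac{1-p}{10(1-2p)^3}\le\frac{85}{256}<\frac13.$$

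Since $B<0$, (29) now gives

$$\frac23\,\frac{|B|\,\mathbb Eq_n^2}{np}<M\big(G(n)-\bar\varphi\big)<\frac43\,\frac{|B|\,\mathbb Eq_n^2}{np}.$$

The same bounds hold at $n'\ge2n$, and $\mathbb Eq_{n'}^2\le\mathbb Eq_n^2$ by (25). This proves (b).

**Step 6 (Proof of (c)).** Let $p\in(0,1)$ be arbitrary, and set

$$V=\sum_{j\ge1}\lambda^j(H_j-I),\qquad Z=\sum_{j\ge1}b_j\lambda^j(H_j-I)=\sum_{j\ge0}b_j\lambda^jH_j.$$

Then $S^{-1}=(1-\lambda)(I-S^{-1}V)$ and $\mathbb EZ=0$. Hence

$$M\big(G(n)-\bar\varphi\big)=\mathbb E\operatorname{tr}(S^{-1}Z)=-(1-\lambda)\,\mathbb E\operatorname{tr}(S^{-1}VZ).\tag{35}$$

Each of $V$ and $Z$ is an average of $n$ i.i.d. centered square-integrable matrices. By the central limit theorem, $n\|V\|_F^2$ and $n\|Z\|_F^2$ converge in law. Their means equal the means of the limits, so both sequences are uniformly integrable.

Also, $\|S^{-1}\|\le1$, and $S^{-1}\to(1-\lambda)I$ in probability. Replacing $S^{-1}$ by $(1-\lambda)I$ in the last term of (35) therefore causes an error $o(1/n)$. Finally, independence across ages and $n\,\mathbb E\operatorname{tr}(H_j-I)^2=M\kappa$ give $n\,\mathbb E\operatorname{tr}(VZ)=M\kappa B$. This proves (17). Positivity of $\kappa$ follows from $\mathbb E\|u\|^4\ge M^2$.

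**(Failure of (a) for $p>1/2$).** Take $M=1$, $u=\pm1$, and a score with $B=0$. Then $\mathbb EZV=0$, $\mathbb EZV^3=O(n^{-3})$, and $\mathbb E|Z|V^4=O(n^{-5/2})$. Iterating the identity for $S^{-1}$ in (35) gives

$$G(n)-\bar\varphi=\frac{(1-\lambda)^3(1-p)(1-2p)}{p^2n^2}\sum_{j\ge1}b_j\lambda^{3j}+O(n^{-5/2}).$$

The sum equals $\sum_{j\ge2}B_j(\lambda^j-\lambda^{j-1})<0$. For $p>1/2$ and large $n$, we thus have $G(n)>G(2n)>\bar\varphi$.

## Appendix D: Proof of Theorem 3

Dropping the common factor in (8), we write $\mathrm F(n)=\sum_j\rho^j\pi_j(n)$. Let $\Lambda=1/(1-\rho\lambda)$, so that $(1-\lambda)\Lambda\le1$.

**(Upper bound).** By (14), $\pi_j/\lambda^j$ is nondecreasing for $j\ge1$. Conditioned on $j\ge1$, the curve therefore stochastically dominates the geometric law $(1-\lambda)\lambda^{j-1}$. Hence

$$\mathrm F(KD)\le\pi_0(KD)+\big(1-\pi_0(KD)\big)(1-\lambda)\Lambda.$$

The right side is nondecreasing in $\pi_0(KD)$, which is at most $\pi_0(D)$. From now on, $\pi_j$ stands for $\pi_j(D)$. By (14),

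$$1-\pi_0\le\int_0^\infty\min\{\pi_1,\lambda^s\pi_0\}\,ds\le\frac{\pi_1\ln\Lambda+\pi_0/\Lambda}{\ln(1/\lambda)},$$

where we split the integral at $\lambda^s=1/\Lambda$. Since $\ln(1/\lambda)\ge1-\lambda$,

$$\mathrm F(KD)\le2\pi_0+\Lambda\pi_1\ln\Lambda.$$

Clearly $\mathrm F(D)\ge\pi_0$. Moreover, (14) gives $\pi_j\ge\lambda^j\pi_1$ for all $j\ge0$, so $\mathrm F(D)\ge\Lambda\pi_1$. This proves (19).

**(Sharpness).** Let $\Lambda_1=1/(1-\rho)>1$. By (19), $\Pi(\rho)\le2+\ln\Lambda_1$. For the lower bound, let $u$ be uniform on $\{\pm1\}^M$, and choose

$$s=\frac{\Lambda_1}{\ln\Lambda_1},\qquad c=\frac1{\sum_jf_j(s)},\qquad D=\lceil cM/p\rceil.$$

First let $K\to\infty$, so that $\mathrm F(KD)\to(1-\lambda)\Lambda$ by (17). Then let $M\to\infty$ and use (15):

$$\Pi(\rho)\ge\frac{(1-\lambda)\Lambda\sum_jf_j(s)}{\sum_j\rho^jf_j(s)}.$$

The denominator is at most $s+\Lambda_1$. In the numerator,

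$$\sum_{j\ge0}f_j(s)\ge\int_0^\infty\frac{\lambda^\tau s}{1+\lambda^\tau s}\,d\tau=\frac{\ln(1+s)}{\ln(1/\lambda)}.$$

Letting $\lambda\to1$ gives

$$\Pi(\rho)\ge\frac{\ln(1+\Lambda_1/\ln\Lambda_1)}{1+1/\ln\Lambda_1},$$

which is $(1-o(1))\ln\Lambda_1$ as $\rho\to1$. This proves (20).

## Appendix E: Proof of Theorem 4

Divide (1) by $\sigma_u$, so that $R=I$ and the noise variance becomes $\sigma_z^2/\sigma_u^2$. Let $T_i=\sum_{j\ge i}\lambda^jS^{-1}H_j$ and $\eta=S^{-1}\sum_{j\ge1}\lambda^j\xi_j$. For $\rho=1$, the coefficients in Appendix A are $c_{jl}=\sigma^2\min\{j,l\}/M$. The part of (11) that depends on $n$ is therefore

$$P-2\sigma^2m=\frac{\sigma^2}M\sum_{i\ge1}\mathbb E\big[\|T_i\|_F^2-2\operatorname{tr}T_i\big]+\mathbb E\|\eta\|^2.\tag{36}$$

Write $T_i=\lambda^iI+S^{-1}Z_i$, where

$$Z_i=\sum_{j\ge1}\big(\mathbb 1\{j\ge i\}-\lambda^i\big)\lambda^j(H_j-I).$$

The bracket in (36) equals

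$$M(\lambda^{2i}-2\lambda^i)-2(1-\lambda^i)\operatorname{tr}(S^{-1}Z_i)+\|S^{-1}Z_i\|_F^2.$$

Let $\omega=(1-\lambda)^2\sum_{j\ge1}\lambda^{2j}=\lambda^2(1-\lambda)/(1+\lambda)$. The uniform integrability argument in Step 6 of Appendix C gives

$$\frac nM\mathbb E\operatorname{tr}(S^{-1}Z_i)\to-\kappa\omega\,(\lambda^{2i-2}-\lambda^i),$$

$$\frac nM\mathbb E\|S^{-1}Z_i\|_F^2\to\kappa\omega\,\big[\lambda^{2i-2}(1-2\lambda^i)+\lambda^{2i}\big],$$

$$n\,\mathbb E\|\eta\|^2\to\omega\,\frac{M\sigma_z^2}{p\sigma_u^2}.$$

Uniformly in $n$, we have $n\,\mathbb E\|Z_i\|_F^2=O(\lambda^{2i})$. By (35) and the Cauchy–Schwarz inequality, also $n\,|\mathbb E\operatorname{tr}(S^{-1}Z_i)|=O(\lambda^i)$. The limits may thus be summed over $i$. The resulting coefficient of $\kappa\omega\sigma^2/n$ is

$$\sum_{i\ge1}\big(3\lambda^{2i-2}+3\lambda^{2i}-4\lambda^{3i-2}-2\lambda^i\big)=\frac{3(1+\lambda^2)}{1-\lambda^2}-\frac{4\lambda}{1-\lambda^3}-\frac{2\lambda}{1-\lambda}=\psi(\lambda).$$

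Hence (36) equals a constant independent of $n$, plus

$$\frac\omega n\Big[\kappa\sigma^2\psi(\lambda)+\frac{M\sigma_z^2}{p\sigma_u^2}\Big]+o\Big(\frac1n\Big).$$

Subtracting its value at $n=D$ from its value at $n=KD$ proves (21).
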